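# The Bit Complexity of Physics-Inspired Networks: A Tight Law for Noisy Gaussian Sparse Recovery under Operator Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits must a network store when the physics of the problem is already built into its layers? We answer this question for recovering $s$-sparse signals in $\mathbb R^n$ from $m\asymp s\log(n/s)$ Gaussian measurements at a fixed positive noise level. The network may call the forward operator $T$ times, but not its adjoint. The deployed operator differs from the training operator by a Gaussian perturbation of relative size $\sigma$. The least number of operator-dependent bits, over all architectures and training methods, is
$$\Theta\Big(\sigma^2\,n\,s\,\log\frac{n}{s+T}\Big).$$
This holds when $\sigma$ and $s/n$ are small, $s\ge(\sigma^{-1}\log n)^{10}$, and $T$ lies between $\sigma^{-6}n/s$ and $\sigma^4n$, up to logarithmic factors. The lower bound covers arbitrary nonlinear, adaptive computation. The upper bound uses one-bit weights, one global scale, predefined zeros, and random matrices that are independent of the operator and are not counted. The same construction, with $O(\sigma^2)$ bits per entry of the sensing matrix, converges linearly to the noise level for every sparse signal.

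## 1 Introduction

A deep unrolled network turns the iterations of a solver into layers. For sparse recovery, the standard example is LISTA [2, 3]:
$$x_k=\mathcal H_k\big(x_{k-1}-W_k^\top(Ax_{k-1}-y)\big),\tag{1}$$
where $\mathcal H_k$ is a thresholding map. The $m\times n$ sensing matrix $A$ appears only in the forward direction, and the learned weights take the place of its adjoint.

Eamaz, Yeganegi and Soltanalian [1] restrict these weights to $\pm\lambda$, with one scale for the whole network. A layer then costs about $mn$ bits, not counting the operator. They go below one bit per weight when $A$ has a block structure whose zeros the weights can inherit. Their generalization analysis also requires stability under perturbations of the operator.

This leaves open how far such compression can go. The forward operator carries much information about its adjoint, and a deeper or more inventive network might extract that information instead of storing it.

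Earlier results describe the two ends of the tradeoff. With $mn$ real weights per layer, LISTA converges linearly under a coherence condition [3]. With no stored information, forward products alone are weak [5, 7]: Dereziński, Epperly and Meyer [6] show that even an orthogonal $n\times n$ system requires $\Omega(n)$ of them. Soltanalian [4] studies when depth replaces precision for a declared library of low-bit operations. We know of no earlier result that determines the storage needed for sparse recovery over all networks with forward access.

### 1.1 Motivations and Contributions

We show that the governing quantity is the amount of operator mismatch that the network must tolerate. All results concern Gaussian sensing matrices and Gaussian mismatch of relative size $\sigma$.

**1) A limit on compression for every architecture.** Theorem 1 bounds the stored bits of any network that recovers sparse signals from noisy measurements, provided $m\lesssim\sigma^4s^2$. It covers pruning, ternary weights, weight sharing, low-rank factors and arbitrary nonlinearities. The proof splits the mismatch into about $\sigma^2ns$ independent pieces, each distributed like the trace that one signal coordinate leaves on the matrix. A short string cannot be informative about a typical piece.

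**2) Sub-bit networks for dense operators.** For small $\sigma$ and $m\gtrsim\sigma^{-6}\log^{10}n$, Theorem 2 gives uniform linear convergence from $O(s\log(n/s))$ measurements with $O(\sigma^2mn)$ stored signs. The operator needs no zeros. The network is wider than (1), and it uses frozen random matrices.

**3) A tight law.** Theorem 3 matches the two bounds up to constant factors, simultaneously in $\sigma$, $n$, $s$ and $T$, in the range stated in the abstract. In that range, halving the tolerated mismatch saves a factor of four in the law, while additional forward calls only reduce a logarithm.

**4) Stability has a price in bits.** Corollary 1 applies the lower bound when there is no mismatch, using a stability constant of the kind studied in [1].

Several ideas are borrowed. The construction is a linear-algebraic relative of the time–memory tradeoffs of Hellman [8] and Fiat and Naor [9], which store the endpoints of chains of forward evaluations. The quantizer uses Kashin's representation [13, 14]. The lower bound combines a coordinatewise change of measure, as in adaptive sensing [10], with an information direct-sum argument [11]. A related relation between bits and correlation appears in [12].

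*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural. The symbols $c,C$ denote positive constants that may change between occurrences, and they are universal unless a dependence is stated. The $i$-th column of $A$ is $A_i$, and $\mathbf e_i$ is the $i$-th coordinate vector. A Haar matrix is a uniformly random orthogonal matrix. We write $Y\le_{\rm cx}Y'$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for every convex $\varphi$.

## 2 Algorithm Unrolling with a Bit Budget

Let $A,G\in\mathbb R^{m\times n}$ be independent, with i.i.d. $\mathcal N(0,1/m)$ entries. Training sees $A$. The deployed operator is
$$\tilde A=\rho A+\sigma G,\qquad \rho=\sqrt{1-\sigma^2}.\tag{2}$$
The signal $x$ is uniform among vectors with exactly $s$ nonzero entries, each equal to $\pm h$, where $h=s^{-1/2}$. The measurements are
$$y=\tilde Ax+e,\qquad e\sim\mathcal N(0,\tau^2I/m).$$
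The variables $A,G,x,e$ are independent.

**Definition 1.** An *$(S,T)$-network* consists of two measurable procedures. They share a random variable $\omega$ that is independent of $(A,G,x,e)$.

- *Training* maps $(A,\omega)$ to a string $\theta\in\{0,1\}^S$.
- *Inference* receives $(\theta,y,\omega)$, makes at most $T$ adaptive calls $v\mapsto\tilde Av$, and returns $\hat x$.

The network *succeeds* if $\mathbb P(\|\hat x-x\|\le1/4)\ge2/3$. The least $S$ for which some $(S,T)$-network succeeds is denoted by $S^\star$.

Computation and working memory are unrestricted, and arithmetic is exact. The variable $\omega$ represents frozen weights, which contain no information about the operator. A $K$-layer one-bit network of the form (1), with 32-bit thresholds and scale, has $S=K(mn+32)+32$ and $T=K$.

## 3 Sub-Bit Unrolling: Training Process and Solver

We first build a linear module that approximates $\tilde A^\top$ using forward calls. In this section the matrices in (2) have an even number $d\le n$ of rows and entry variance $1/d$.

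Split the columns into $\lceil n/d\rceil$ square blocks. If necessary, complete the last block with frozen pairs of columns distributed as in (2). Each block is processed with its own independent randomness. Write $X$ for a block of $A$ and $\tilde X$ for the corresponding block of $\tilde A$. A product with $\tilde X$ costs one call.

Given an accuracy parameter $\delta$, let $K_\delta$ be a sufficiently large constant and set
$$L=\log n,\qquad t=\lceil\sigma^{-2}\rceil,\qquad M=\lceil K_\delta tL^6\rceil,\qquad N=Mt,\qquad p=K_\delta/t.$$
Draw frozen independent Haar matrices $Q_{a,j}$ for $1\le a\le M$ and $0\le j\le t$. For $1\le j\le t$, define
$$P_{aj}=Q_{a,j-1}XQ_{a,j-2}\cdots XQ_{a,0},\qquad R_{aj}=Q_{a,t}XQ_{a,t-1}\cdots XQ_{a,j}.$$
These contain $j-1$ and $t-j$ copies of $X$, respectively. Define $\tilde P_{aj}$ and $\tilde R_{aj}$ in the same way from $\tilde X$.

**Stage I: superposing chains.** Training computes
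$$W_a=R_{aj}XP_{aj},\qquad F=\sum_{a=1}^MW_a.$$
The product $W_a$ does not depend on $j$.

**Stage II: binarization.** By Kashin's theorem [13], there is a fixed orthogonal matrix $U$ such that every $v\in\mathbb R^d$ can be written as $v_1+Uv_2$ with $\|v_1\|_\infty,\|v_2\|_\infty\le C\|v\|/\sqrt d$. We will show that $\|F\|\le C\sqrt M$ with high probability. In that case
$$F^\top=C_1+UC_2,$$
where all entries of $C_1,C_2$ have magnitude at most a deterministic level $\gamma=C\sqrt{M/d}$.

A frozen mask retains each of the $2d^2$ positions independently with probability $p$. At each retained position, training stores an independent random sign whose mean is the entry divided by $\gamma$. The other positions are structural zeros. This gives matrices $B_1,B_2$ with entries in $\{0,\pm1\}$.

If the bound on $\|F\|$ fails, all stored signs are $+1$. If the mask retains more than $3pd^2$ positions, the block stores nothing and outputs zero.

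**The module.** On input $v$, the block outputs
$$\lambda\sum_{a=1}^M\sum_{j=1}^t\tilde P_{aj}(B_1+UB_2)\tilde R_{aj}\,v,\qquad\lambda=\frac{\gamma}{pN\rho^{t-1}}.\tag{3}$$
The scale $\lambda$ is the same for all blocks. Stacking the outputs and discarding the padded coordinates defines an $n\times d$ matrix $\mathcal B$.

The reason for the saving is that $\tilde P_{aj}W_a^\top\tilde R_{aj}$ has mean close to $\rho^{t-1}X^\top$ for every $j$. Each stored chain is thus used $t$ times, and the quantization errors of these uses are nearly uncorrelated. The mismatch limits $t$ through the factor $\rho^{t-1}$.

**Lemma 1.** *For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ with the following property. Suppose that $0<\sigma\le c_\delta$ and $C_\delta\sigma^{-6}\log^{10}n\le d\le n$.*

*Then the module stores at most $C_\delta\sigma^2dn$ signs. One application uses at most $C_\delta\sigma^{-6}(n/d)\log^6n$ calls, in $t-1$ parallel rounds. For every fixed seminorm $\Phi$ on $\mathbb R^{n\times d}$,*
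$$\mathbb P\big(\Phi(\mathcal B-\tilde A^\top)\le\delta\,\mathbb E\Phi(G')\big)\ge0.99,$$
*where $G'$ has i.i.d. $\mathcal N(0,1/d)$ entries.*

The proof is in Appendices B and C. Taking $d=m$ gives the unrolled solver
$$x_k=\operatorname{HT}_s\big(x_{k-1}-\mathcal B(\tilde Ax_{k-1}-y)\big),\qquad x_0=0,\tag{4}$$
where $\operatorname{HT}_s$ keeps the $s$ entries of largest magnitude. All iterations share the same signs.

## 4 Bit Complexity

**• Every network.** The lower bound applies to the whole class in Definition 1.

**Theorem 1.** *There is a universal $c>0$ such that the following holds. Let $0<\sigma\le1$, $\tau>0$, $s\le n/2$ and $m\le c\,\sigma^4\tau^4s^2$. Every successful $(S,T)$-network satisfies*
$$S\ \ge\ \frac{\sigma^2\tau^2ns}{24}\left(\log\frac{n}{s+(T+1)m/(\sigma^2\tau^2s)}-7\right).\tag{5}$$

For example, fix $\sigma$ and $\tau$, and let $m\asymp s\log(n/s)$ with $n/s$ and $s/\log n$ sufficiently large. Then every successful network with at most $s$ calls stores $\Omega(mn)$ bits. In this setting, no compression method improves on the storage of a fixed-depth one-bit network by more than a constant factor.

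**• Stable networks.** Let $\|E\|_{(s)}$ be the largest spectral norm of an $s$-column submatrix of $E$. Write $\operatorname{Alg}_\theta(A',y')$ for the output of a trained network when its calls are answered by $A'$ and its input is $y'$.

**Corollary 1.** *Let $\tau>0$, $s\le n/2$ and $m\ge s\log(en/s)$. Suppose that, without mismatch, an $(S,T)$-network has error at most $1/8$ with probability at least $3/4$. Suppose also that, for some $\operatorname{Stab}\ge1$, the network trained on $A$ satisfies*
$$\|\operatorname{Alg}_\theta(A,y)-\operatorname{Alg}_\theta(A',y')\|\le\operatorname{Stab}\cdot\big(\|A-A'\|_{(s)}+\|y-y'\|\big)$$
*for all $A',y'$. Then (5) holds with $\sigma=c/\operatorname{Stab}$, provided $m$ satisfies the hypothesis of Theorem 1 for this $\sigma$.*

**• The one-bit solver.** The construction gives a guarantee that is uniform over signals and noise.

**Theorem 2.** *Let $0<\sigma\le c$ and $s\le n/2$. Let $m\le n$ be even, with*
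$$m\ge C\max\{s\log(n/s),\ \sigma^{-6}\log^{10}n\}.$$
*For a suitable universal $\delta$, the solver (4) stores at most $C\sigma^2mn$ signs. Each iteration uses at most $C\sigma^{-6}(n/m)\log^6n$ calls, in $\lceil\sigma^{-2}\rceil$ rounds. With probability at least $0.98$,*
$$\|x_K-x\|\le2^{-K}\|x\|+5\|e\|$$
*for all $K$, all $s$-sparse $x\in\mathbb R^n$ and all $e\in\mathbb R^m$.*

**• The law.** Our main result also determines the dependence on the number of calls.

**Theorem 3.** *For each $\tau>0$ there are constants $C_0,c,C>0$, depending only on $\tau$, such that the following holds. Let $m=2\lceil C_0s\log(n/s)\rceil$, and suppose that*
$$0<\sigma\le c,\qquad\Big(\frac{\log n}{\sigma}\Big)^{10}\le s\le cn,\qquad\frac{Cn\log^6n}{\sigma^6s}\le T\le\frac{c\,\sigma^4n}{\log^2n}.$$
*Then*
$$c\,\sigma^2ns\log\frac n{s+T}\ \le\ S^\star\ \le\ C\sigma^2ns\log\frac n{s+T}.$$

The interval for $T$ is nonempty when $n$ is large. Whenever also $T\le\sqrt{ns}$, the conclusion reads $S^\star\asymp\sigma^2mn$. The optimal number of bits per entry of the sensing matrix is then, up to constants, the variance of the tolerated mismatch.

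Appendix A proves Theorem 1 and Corollary 1. Appendix D proves Theorems 2 and 3. Limitations are discussed in Appendix E.

## Appendix A: Proof of Theorem 1

Multiply $A,\tilde A,y,e$ by $\sqrt m$. The matrices now have standard Gaussian entries, and $e\sim\mathcal N(0,\tau^2I)$. Put
$$\eta=1-\rho\ge\frac{\sigma^2}2,\qquad\beta^2=\frac{h^2}{h^2+\tau^2}\le\frac1{s\tau^2}.$$
The hypothesis on $m$ gives
$$\beta^2/\eta\le2\sqrt{c/m}.\tag{6}$$

**Step 1: isolating one coordinate.** Let $\mathcal L$ be the set of indices of the $2s$ largest entries of $\hat x$ in magnitude. If $\|\hat x-x\|\le1/4$, then at most $s/4$ entries have error at least $h/2$. The set $\{j:|\hat x_j|>h/2\}$ then has at most $5s/4$ elements and contains at least $3s/4$ support indices. Hence a uniformly random support index $i$ satisfies
$$\mathbb P(i\in\mathcal L)\ge\tfrac23\cdot\tfrac34=\tfrac12.$$

Write $x=x^-+\varepsilon h\mathbf e_i$ with $\varepsilon=\pm1$. By averaging, fix $\omega$, $x^-$ and $\varepsilon$ so that this probability remains at least $1/2$. The index $i$ is now uniform on the complement $\mathcal J$ of the support of $x^-$, and $|\mathcal J|\ge n/2$.

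The vector
$$u=\frac{\varepsilon h\tilde A_i+e}{\sqrt{h^2+\tau^2}}$$
is standard Gaussian and independent of $i$. Moreover $y=\tilde Ax^-+\sqrt{h^2+\tau^2}\,u$. We may therefore regard inference as a deterministic algorithm with input $(\theta,u)$ and at most $T+1$ calls. By Gram–Schmidt, its queries $q_1,q_2,\dots$ may be taken orthonormal.

**Step 2: two comparison models.** Let $A^0,G^1,G^2,u$ be independent standard Gaussian arrays, and let $i$ be independent and uniform on $\mathcal J$. In the null model $\mathbb P_0$, set
$$A=\sqrt\rho A^0+\sqrt\eta\,G^1,\qquad\tilde A=\sqrt\rho A^0+\sqrt\eta\,G^2.$$
The model $\mathbb P_1$ differs only in column $i$:
$$A_i=\sqrt\rho A^0_i+\sqrt{\eta-\rho^2\beta^2}\,G^1_i+\varepsilon\rho\beta u,\qquad\tilde A_i=\sqrt\rho A^0_i+\sqrt\eta\,G^2_i+\varepsilon\beta u.$$
In both models, $\theta$ is obtained by applying the training map to $A$.

Compare $\mathbb P_1$ with the true law, conditionally on $(i,u)$. All other columns have the same law. The $m$ rows of $(A_i,\tilde A_i)$ are independent Gaussian pairs, with the same means in both cases. Their covariance matrices are
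$$\begin{pmatrix}1-\rho^2\beta^2&\rho(1-\beta^2)\\\rho(1-\beta^2)&1-\beta^2\end{pmatrix}\ \text{in the true model},\qquad\begin{pmatrix}1-\rho^2\beta^2&\rho\\\rho&1\end{pmatrix}\ \text{under }\mathbb P_1.$$
These differ by at most $2\beta^2$ in norm. The second has least eigenvalue at least $\eta-\beta^2\ge\eta/2$. The Gaussian relative entropy formula thus bounds the divergence between the laws of $(i,u,A,\tilde A)$ by $Cm(\beta^2/\eta)^2$. By (6) and Pinsker's inequality, their total variation distance is at most $1/4$ when $c$ is small. Consequently
$$\mathbb P_1(i\in\mathcal L)\ge1/4.$$

**Step 3: a stopped run.** Let $\Pi_j$ be the orthogonal projection onto the span of the first $j$ queries, and put $\kappa=\eta/(m\beta^2)$. Abort the run, *before answering query $j$*, if $\|\Pi_j\mathbf e_i\|^2>\kappa$. Let $\mathcal E$ be the event that the run aborts or finishes with $i\in\mathcal L$. Then $\mathbb P_1(\mathcal E)\ge1/4$.

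Under $\mathbb P_0$, the unstopped run is independent of $i$. Its final projection has trace at most $T+1$, so at most $(T+1)/\kappa$ indices can cause an abort. Hence
$$\mathbb P_0(\mathcal E)\le\frac{2s+(T+1)/\kappa}{n/2}\le\frac4n\Big(s+\frac{(T+1)m}{\sigma^2\tau^2s}\Big).\tag{7}$$

Consider the record consisting of $(i,A^0,u,\theta)$ and the answers received in the stopped run. It determines $\mathcal E$. Let $D$ be the relative entropy of its law under $\mathbb P_1$ with respect to its law under $\mathbb P_0$. The triple $(i,A^0,u)$ has the same law in both models. By the chain rule, $D$ is the sum of a contribution from $\theta$ and a contribution from the answers.

**Step 4: the answers.** Given $(i,A^0,u,\theta)$, the matrix $G^2$ is standard Gaussian in both models. Since the queries are orthonormal, $G^2q_j$ is standard Gaussian given the earlier answers. The two conditional laws of answer $j$ therefore have covariance $\eta I$, and their means differ by $\varepsilon\beta\langle q_j,\mathbf e_i\rangle u$. The answers contribute
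$$\mathbb E_1\sum_{j\text{ answered}}\frac{\beta^2\|u\|^2\langle q_j,\mathbf e_i\rangle^2}{2\eta}\le\frac{\beta^2m\kappa}{2\eta}=\frac12.$$

**Step 5: the stored bits.** Given $(i,A^0)$, the matrix $A$ has the same law in both models. Under $\mathbb P_0$ it is also independent of $u$. The contribution of $\theta$ is therefore the conditional mutual information $I_1(\theta;u\mid i,A^0)$ under $\mathbb P_1$.

Let $K=\lfloor\eta/\beta^2\rfloor\ge\sigma^2\tau^2s/4$. On an auxiliary space, generate every column of $A$ as
$$A_l=\sqrt\rho A^0_l+\varepsilon\rho\beta\sum_{k=1}^Ku_{lk}+\sqrt{\eta-K\rho^2\beta^2}\,g_l,$$
where all $u_{lk}$ and $g_l$ are independent standard Gaussian vectors. For every $l\in\mathcal J$ and every $k$, the triple $(A^0,u_{lk},A)$ has the law of $(A^0,u,A)$ under $\mathbb P_1$ given $i=l$. The vectors $u_{lk}$ are independent given $A^0$, so
$$K|\mathcal J|\;I_1(\theta;u\mid i,A^0)=\sum_{l\in\mathcal J}\sum_{k=1}^KI(\theta;u_{lk}\mid A^0)\le I\big(\theta;(u_{lk})_{l,k}\mid A^0\big)\le S\log2.$$
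Together with Step 4, this gives
$$D\le\frac12+\frac{6S}{\sigma^2\tau^2ns}.$$

Data processing gives $D\ge\mathbb P_1(\mathcal E)\log(1/\mathbb P_0(\mathcal E))-\log2$. Insert $\mathbb P_1(\mathcal E)\ge1/4$ and (7). Since $\log4+4\log2+2<7$, we obtain (5). ∎

**Proof of Corollary 1.** The entries of $A-\tilde A$ are i.i.d. Gaussian with variance at most $2\sigma^2/m$. By (10) below, $\mathbb E\|A-\tilde A\|_{(s)}\le C\sigma$. Replacing $A$ by $\tilde A$ changes the measurements by at most $\|A-\tilde A\|_{(s)}$.

For $\sigma=c/\operatorname{Stab}$, Markov's inequality shows that the output moves by at most $1/8$ with probability at least $11/12$. The network therefore succeeds at this mismatch level, and Theorem 1 applies. ∎

## Appendix B: Estimates for Random Chains

We use four published inequalities.

**• Uniform smoothness** [15, 16]. Put $|||Y|||_q=(\mathbb E\operatorname{tr}(Y^\top Y)^{q/2})^{1/q}$. If $q\ge2$ and $\mathbb E[\Delta\mid\Gamma]=0$, then
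$$|||\Gamma+\Delta|||_q^2\le|||\Gamma|||_q^2+(q-1)|||\Delta|||_q^2.\tag{8}$$

**• Matrix Freedman inequality** [17]. Consider a symmetric $d\times d$ martingale started at zero, with increments of norm at most $b$ and predictable quadratic variation at most $VI$. Its norm exceeds $C(\sqrt{Vu}+bu)$ with probability at most $2de^{-u}$. Nonsymmetric matrices are handled by dilation.

**• Chevet's inequality** [18]. For a standard Gaussian matrix $G$,
$$\mathbb E\|YGY'\|\le\|Y\|\,\|Y'\|_F+\|Y\|_F\|Y'\|.\tag{9}$$
Together with Gaussian concentration, this gives the following bound on the row submatrices of the matrix $G'$ in Lemma 1:
$$\mathbb E\max_{|\mathcal S|\le k}\|G'[\mathcal S,:]\|\le1+3\sqrt{k\log(en/k)/d}.\tag{10}$$

**• Sharp matrix concentration** [19, 20]. Let $Y$ be a centered $d\times d$ random matrix. Put $\varsigma^2=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$, and let $v^2$ be the norm of the covariance matrix of its entries. Let $u\ge\log(2d)$. If $Y$ is a sum of independent centered matrices of norm at most $b$, then
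$$\mathbb P\big(\|Y\|>C(\varsigma+vu^{3/2}+bu^2)\big)\le4de^{-u}.\tag{11}$$
If $Y$ is Gaussian, then $(\mathbb E\|Y\|^u)^{1/u}\le C(\varsigma+vu^{3/2})$. These forms follow from [20, Theorem 2.14 and (1.4)] by dilation, Young's inequality and Gaussian concentration.

For the rest of this appendix, $G$ is a $d\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries. The first lemma is a classical comparison; see [21].

**Lemma 2.** *For independent Haar matrices $O_a$ and fixed $d\times d$ matrices $Y_a$,*
$$\sum_aO_aY_a\le_{\rm cx}\Big(3\Big\|\sum_aY_a^\top Y_a\Big\|\Big)^{1/2}G.$$

*Proof.* In the polar decomposition $G=O|G|$, the factors are independent and $\mathbb E|G|=\alpha I$. We have $\mathbb E\operatorname{tr}|G|^2=d$ and $\mathbb E\operatorname{tr}|G|^4\le3d$, so Hölder's inequality gives $\alpha\ge3^{-1/2}$. Jensen's inequality lets us replace each $O_a$ by an independent $G_a/\alpha$. The resulting matrix has independent Gaussian rows with covariance $\sum_aY_a^\top Y_a/(\alpha^2d)$. Adding an independent centered Gaussian matrix raises this covariance to the stated multiple of $I$. ∎

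We now use the parameters of Section 3. Assume that $t\ge2$, $d\le n$, and $t^3L^{10}/d$ is sufficiently small in terms of $K_\delta$. In particular $N\le d$, and $n$ is large. Put $q=20L$. Call $Y$ *regular* if
$$\|Y\|\le3,\qquad\big|\|Y\|_F^2/d-1\big|\le1/t.$$

**Lemma 3.** *Let $Y$ be regular. Let $V_0=I$ and $V_{j+1}=YQ_jV_j$, with independent Haar matrices $Q_j$. For $j\le t$,*
$$\big(\mathbb E\|V_j\|_F^{2q}\big)^{1/q}\le Cd,\qquad\big(\mathbb E\|V_j\|^{2q}\big)^{1/q}\le CtL.$$

*Proof.* Rescale $Y$ so that $\|Y\|_F^2=d$. This changes each $V_j$ by a bounded factor. The matrix $H=Y^\top Y-I$ then has trace zero and bounded norm. With $\Gamma_j=V_j^\top V_j$, the increment
$$\Delta_j=\Gamma_{j+1}-\Gamma_j=V_j^\top Q_j^\top HQ_jV_j$$
has conditional mean zero.

Since $d$ is even, a vector in $[-1,1]^d$ with zero sum is a convex combination of balanced sign vectors. Thus $H$ is $\|H\|$ times a convex combination of symmetric orthogonal matrices $J$ of trace zero. Each $Q_j^\top JQ_j$ has the law of
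$$Q_j^\top\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}Q_j,$$
where $O$ is an independent Haar matrix of size $d/2$. Let $V'$ and $V''$ be the upper and lower halves of $Q_jV_j$. By Lemma 2, conditionally on $V_j$,
$$\Delta_j\le_{\rm cx}C\big(V'^\top G''V''+V''^\top G''^\top V'\big),\tag{12}$$
where $G''$ has i.i.d. $\mathcal N(0,2/d)$ entries.

Put $f_j=\|V_j\|_F^2/d$. Taking traces in (12) shows that $f_{j+1}/f_j-1$ is conditionally dominated by a centered Gaussian variable of variance $C/d$. Using $(1+z)^q\le e^{qz}$, we obtain
$$\mathbb E[f_{j+1}^q\mid V_j]\le f_j^q\,e^{Cq^2/d}.$$
Since $q^2t\le d$, the first claim follows.

By (9), (12) and Gaussian concentration,
$$\big(\mathbb E[\|\Delta_j\|^q\mid V_j]\big)^{1/q}\le C\big(\|V_j\|f_j^{1/2}+\|V_j\|^2\sqrt{q/d}\big).$$
Let $a_j=|||\Gamma_j|||_q$, and note that $d^{1/q}\le e$. Inequality (8), Cauchy–Schwarz and the first claim give
$$a_{j+1}^2\le a_j^2+Cqa_j+Cq^2a_j^2/d.$$
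Hence $a_{j+1}\le(1+Cq^2/d)a_j+Cq$. Since $a_0\le e$, it follows that $a_j\le Cqt$ for $j\le t$. ∎

**Lemma 4.** *Let $X$ and $\tilde X$ be fixed regular matrices. On an event $\Omega$ of probability at least $1-n^{-10}$, the following hold.*

*(a) Every $\tilde P_{aj}$, $\tilde R_{aj}$ and $W_a$ has squared norm at most $CtL$ and squared Frobenius norm at most $Cd$.*

*(b) We have*
$$\Big\|\sum_{a,j}\tilde P_{aj}\tilde P_{aj}^\top\Big\|\le CN,\qquad\Big\|\sum_{a,j}\tilde R_{aj}^\top\tilde R_{aj}\Big\|\le CN,\qquad\Big\|\sum_aW_aW_a^\top\Big\|\le CM.$$

*(c) For each $a$, both $\sum_j\tilde P_{aj}\tilde P_{aj}^\top$ and $\sum_j\tilde R_{aj}^\top\tilde R_{aj}$ have norm at most $CtL^2$.*

*(d) The Gram matrices of the families $(\tilde P_{aj})$ and $(\tilde R_{aj})$, for the inner product $\operatorname{tr}(Y^\top Y')/d$, have norm at most $C$.*

*Proof.* Apply Lemma 3 to $X$, $\tilde X$ and $\tilde X^\top$. By Markov's inequality, each bound in (a) fails with probability at most $n^{-20}$.

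In each sum in (b) and (c), the terms can be ordered so that each has the form $QYY^\top Q^\top$, with $Y$ determined by the past and $Q$ a fresh Haar matrix. Use increasing $j$ for $\tilde P$ and decreasing $j$ for $\tilde R$. Replace a term by zero if $Y$ violates the bounds in (a). Its conditional mean is then at most $CI$, and its conditional second moment is at most $CtL\,I$. Freedman's inequality bounds a sum of $k$ such terms by $C(k+tL^2)$, except with probability $n^{-15}$. This proves (b) and (c).

For (d), the diagonal entries are bounded by (a). Among two distinct members of a family, one has an outer Haar factor $Q$ that occurs nowhere else in the pair. Their inner product therefore has the form $\operatorname{tr}(Q^\top Y)/d$, with $Y$ independent of $Q$. Under (a), $\|Y\|_F^2\le CtLd$.

By Lemma 2, the probability that this bound on $Y$ holds and the inner product exceeds $C\sqrt t\,L/d$ in magnitude is at most $n^{-15}$. The off-diagonal entries in any row then sum in magnitude to at most $CN\sqrt t\,L/d\le1$. A union bound completes the proof. ∎

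For $\mathcal I\subseteq\{1,\dots,M\}$, define
$$\mathcal T_{\mathcal I}(Z)=\frac1N\sum_{a\in\mathcal I}\sum_{j=1}^t\tilde P_{aj}Z\tilde R_{aj}.$$
Write $\mathcal T$ for the full sum. Let $\Omega_{\mathcal I}$ be the event that the matrices $\tilde P_{aj},\tilde R_{aj}$ with $a\in\mathcal I$ satisfy their bounds in (a), (b) and (d). It contains $\Omega$ and depends only on the chains indexed by $\mathcal I$.

**Lemma 5.** *Fix chains for which $\Omega_{\mathcal I}$ holds, and put $\zeta=N^{-1/2}+\sqrt{tL^4/d}$. Then*
$$\big(\mathbb E\|\mathcal T_{\mathcal I}(G)\|^q\big)^{1/q}\le C\zeta.$$
*If $\Xi$ has independent centered entries, each of variance at most $\nu^2/d$ and magnitude at most $b$, then*
$$\mathbb P\big(\|\mathcal T_{\mathcal I}(\Xi)\|>C(\nu\zeta+bL^2)\big)\le n^{-10}.$$

*Proof.* Write $\alpha$ for a pair $(a,j)$, and let $Y=\mathcal T_{\mathcal I}(\Xi)$. Summing over the entries of $\Xi$ and using (d) and (b), we obtain
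$$\mathbb EYY^\top\preceq\frac{\nu^2}{N^2}\sum_{\alpha,\alpha'}\frac{\operatorname{tr}(\tilde R_\alpha\tilde R_{\alpha'}^\top)}d\,\tilde P_\alpha\tilde P_{\alpha'}^\top\preceq\frac{C\nu^2}{N^2}\sum_\alpha\tilde P_\alpha\tilde P_\alpha^\top\preceq\frac{C\nu^2}NI.$$
The same bound holds for $\mathbb EY^\top Y$.

Now factor the sum defining $\mathcal T_{\mathcal I}(Z)$ as the block row $(\tilde P_\alpha)$ times the block column $(Z\tilde R_\alpha)$. By (a) and (b),
$$\|\mathcal T_{\mathcal I}(Z)\|\le C\|Z\|,\qquad\|\mathcal T_{\mathcal I}(Z)\|_F\le C\sqrt{tL}\,\|Z\|_F.$$
The first inequality bounds each independent summand of $Y$ by $Cb$. The second gives $v^2\le C\nu^2tL/d$. Apply (11) and its Gaussian version with $u=q$. ∎

## Appendix C: Proof of Lemma 1

Taking $c_\delta$ small ensures that $p\le1$. There are at most $2n/d$ blocks. Each stores at most $3pd^2$ signs and evaluates $N$ chains of $t-1$ calls. This gives the stated resource bounds.

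Fix a block, and condition on regular $X$ and $\tilde X$. Put
$$\mu=\frac{\operatorname{tr}(\tilde XX^\top)}d,\qquad Z=\frac\gamma p(B_1+UB_2),\qquad D_a=\frac1t\sum_{j=1}^t\tilde P_{aj}W_a^\top\tilde R_{aj}.$$
The matrix applied in (3) is $\rho^{-(t-1)}\mathcal T(Z)$, and
$$\mathcal T(Z)=\frac1M\sum_aD_a+\sum_{a\ne a'}\mathcal T_{\{a\}}(W_{a'}^\top)+\mathcal T(Z-F^\top).\tag{13}$$
We bound the three terms in turn.

**• Matching chains.** We have
$$\tilde P_{aj}W_a^\top\tilde R_{aj}=(\tilde P_{aj}P_{aj}^\top)\,X^\top\,(R_{aj}^\top\tilde R_{aj}).$$
The two bracketed factors are independent. Repeated use of $\mathbb E\,QYQ^\top=(\operatorname{tr}Y/d)I$ shows that their means are $\mu^{j-1}I$ and $\mu^{t-j}I$. The matrices $D_a$ are therefore i.i.d. with mean $\mu^{t-1}X^\top$.

On $\Omega$, the row–column factorization and Lemma 4(a), (c) give
$$\|D_a\|\le t^{-1}\cdot CtL^2\cdot\|W_a\|\le C\sqrt t\,L^{5/2}.$$
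Replace $D_a$ by zero when it exceeds this level, which happens with probability at most $n^{-10}$. Lemma 3 and Hölder's inequality give $\mathbb E\|D_a\|^2\le C(tL)^3\le Cn$. By Cauchy–Schwarz, the truncation changes the mean by at most $Cn^{-4}$.

Freedman's inequality now gives, except with probability $Cn^{-10}$,
$$\Big\|\frac1M\sum_aD_a-\mu^{t-1}X^\top\Big\|\le C\sqrt{tL^6/M}+Cn^{-4}\le CK_\delta^{-1/2}+Cn^{-4}.\tag{14}$$

**• Distinct chains.** Let $\mathcal I$ be a uniformly random subset of $\{1,\dots,M\}$. The middle term of (13) equals
$$4\,\mathbb E_{\mathcal I}\,\mathcal T_{\mathcal I}\Big(\sum_{a\notin\mathcal I}W_a^\top\Big).$$
Fix $\mathcal I$. Enlarge $\Omega$ to the intersection of $\Omega_{\mathcal I}$ with the event $\|\sum_{a\notin\mathcal I}W_aW_a^\top\|\le CM$.

The matrices $W_a$ with $a\notin\mathcal I$ are independent of $\mathcal T_{\mathcal I}$ and $\Omega_{\mathcal I}$. Multiplying them on the right by independent Haar matrices changes neither their joint law nor the enlarged event. Lemma 2 therefore lets us replace $\sum_{a\notin\mathcal I}W_a^\top$ by $C\sqrt M\,G$ when bounding moments on that event.

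Apply Lemma 5, average over $\mathcal I$ by Minkowski's inequality, and use Markov's inequality with exponent $q$. Except with probability $Cn^{-10}$,
$$\Big\|\sum_{a\ne a'}\mathcal T_{\{a\}}(W_{a'}^\top)\Big\|\le C\sqrt M\,\zeta=Ct^{-1/2}+C\sqrt{MtL^4/d}.\tag{15}$$
The same comparison, applied to the full sum and the spectral norm, shows that $\|F\|\le C\sqrt M$ except with probability $Cn^{-10}$. This is the bound used in Stage II.

**• Quantization.** Condition on chains that satisfy $\Omega$ and the bound on $\|F\|$. Then
$$Z-F^\top=\Xi_1+U\Xi_2,\qquad\Xi_k=\frac\gamma pB_k-C_k.$$
The entries of $\Xi_k$ are independent and centered. They have variance at most $\gamma^2/p$ and magnitude at most $2\gamma/p$. Replacing every $\tilde P_{aj}$ by $\tilde P_{aj}U$ preserves the hypotheses of Lemma 5. Apply that lemma twice, with $\nu^2=CM/p$. Except with probability $2n^{-10}$,
$$\|\mathcal T(Z-F^\top)\|\le\frac C{\sqrt{pt}}+C\sqrt{\frac{MtL^4}{pd}}+\frac{CL^2}p\sqrt{\frac Md}\le CK_\delta^{-1/2}+C\sqrt{\frac{t^3L^{10}}d}.\tag{16}$$
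The mask exceeds its budget with probability at most $e^{-pd^2/6}\le n^{-10}$.

**• One block.** Standard Gaussian estimates show that, except with probability $Cn^{-10}$, the matrices $X$ and $\tilde X$ are regular and
$$\|X-\tilde X\|\le5\sigma,\qquad|\mu-\rho|\le C\sqrt L/d.$$
In particular $|(\mu/\rho)^{t-1}-1|\le Ct\sqrt L/d$. Also $\rho^{t-1}\ge1/2$ when $\sigma\le1/2$.

Choose $K_\delta$ large, then $c_\delta$ small and $C_\delta$ large. By (13)–(16), the block error
$$E=\rho^{-(t-1)}\mathcal T(Z)-\tilde X^\top$$
has norm at most $\delta/200$, except with probability $n^{-3}$.

**• All blocks.** For a fixed orthogonal $V$, make the substitution
$$X\mapsto XV,\qquad\tilde X\mapsto\tilde XV,\qquad Q_{a,j}\mapsto V^\top Q_{a,j}\quad(0\le j<t).$$
It preserves the joint law. It leaves $W_a$, $\tilde R_{aj}$ and the stored signs unchanged, and it multiplies $\tilde P_{aj}$ on the left by $V^\top$. It therefore sends $E$ to $V^\top E$. So the block errors are independent, and each has a law that is invariant under left multiplication by orthogonal matrices.

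Replace each block error of norm greater than $\delta/200$ by zero. This preserves independence and invariance. Let $\bar E$ be the resulting stacked matrix, with the padded rows removed. It equals $\mathcal B-\tilde A^\top$ except with probability $n^{-2}$.

Lemma 2, applied to each block, gives $\bar E\le_{\rm cx}(\sqrt3\,\delta/200)\,G'$. By Markov's inequality,
$$\mathbb P\big(\Phi(\mathcal B-\tilde A^\top)>\delta\,\mathbb E\Phi(G')\big)\le\frac{\sqrt3}{200}+n^{-2}\le0.01.\qquad∎$$

## Appendix D: Recovery Guarantees

### D.1 Proof of Theorem 2

Let $E=\mathcal B-\tilde A^\top$. Apply Lemma 1 with $d=m$ and a small universal $\delta$. By (10), with probability at least $0.99$, every submatrix of $E$ with at most $2s$ rows has norm at most $1/10$. With probability at least $0.99$, the restricted isometry constant of $\tilde A$ of order $3s$ is at most $1/8$ [22, Chapter 9].

We follow the usual analysis of iterative hard thresholding. Let $v$ be the argument of $\operatorname{HT}_s$ in (4), and let $\mathcal S$ be the union of the supports of $x$ and $x_k$. Since $x_k$ is a best $s$-sparse approximation of $v$, we have $\|x_k-x\|\le2\|(v-x)_{\mathcal S}\|$. Moreover,
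$$v-x=(I-\tilde A^\top\tilde A)(x_{k-1}-x)-E\tilde A(x_{k-1}-x)+(\tilde A^\top+E)e.$$
It follows that
$$\|x_k-x\|\le2\Big(\tfrac18+\tfrac1{10}\sqrt{\tfrac98}\Big)\|x_{k-1}-x\|+2\Big(\sqrt{\tfrac98}+\tfrac1{10}\Big)\|e\|\le\tfrac12\|x_{k-1}-x\|+\tfrac52\|e\|.$$
Iterating proves the error bound. The resource bounds come from Lemma 1, with one more call per iteration for the residual. ∎

### D.2 Proof of Theorem 3

Constants in this subsection may depend on $\tau$.

**• Lower bound.** We have $m\le Cs\log n$ and $s\ge(\sigma^{-1}\log n)^{10}$, so Theorem 1 applies when $c$ is small. The upper limit on $T$ gives
$$\frac{(T+1)m}{\sigma^2\tau^2s}\le\frac{CT\log n}{\sigma^2}\le\sqrt{Tn}.$$
The argument of the logarithm in (5) is therefore at least $\frac12\sqrt{n/(s+T)}$. Since $(s+T)/n$ is small, the bracket in (5) is at least $\frac14\log(n/(s+T))$.

**• Upper bound.** The network first forms a list of candidate coordinates. If the call budget permits, it then reads their columns.

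Put
$$k=\max\{s,\lfloor T/4\rfloor\},\qquad d=2\lceil C_0s\log(n/k)\rceil,$$
so that $s\le d\le m\le n$. Let $A',\tilde A',y'$ consist of the first $d$ rows of $A,\tilde A,y$, multiplied by $\sqrt{m/d}$. They follow the model of Section 2 with $d$ measurements.

*Exact correlations.* Let $g=\tilde A'^\top y'$. Except with probability $e^{-cd}$, we have $\|y'\|^2\le2(1+\tau^2)$. For $j$ outside the support, $g_j$ is $\mathcal N(0,\|y'\|^2/d)$ given $y'$. On this event,
$$\mathbb P(|g_j|\ge h/4\mid y')\le2\exp\Big(-\frac d{64s(1+\tau^2)}\Big)\le10^{-5}\,\frac kn$$
when $C_0$ is large. For $j$ in the support, $\mathbb E(g_j-x_j)^2\le(2+\tau^2)/d$. Chebyshev's inequality then gives $\mathbb P(|g_j-x_j|\ge h/4)\le10^{-5}$.

By Markov's inequality, with probability at least $0.99$, the bound on $\|y'\|$ holds and the vector $g-x$ has the following property:

> (∗) At most $s/200$ of its entries on the support of $x$, and at most $k/200$ of its entries off the support, have magnitude at least $h/4$.

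*The module error.* Build the module $\mathcal B$ for $A'$, and put $E=\mathcal B-\tilde A'^\top$. The hypotheses of Lemma 1 hold because $d\ge\sigma^{-10}\log^{10}n$ and $\sigma$ is small.

The support $\mathcal S$ of $x$ is independent of $E$. Lemma 1 and (9) therefore give $\|E[\mathcal S,:]\|\le2\delta$ with probability at least $0.99$.

Let $k'=\lceil k/200\rceil$. We have $k'h^2\ge1/200$ and $\log(en/k')/d\le Ch^2$. Lemma 1 and (10) thus give, with probability at least $0.99$,
$$\max_{|\mathcal S'|\le k'}\|E[\mathcal S',:]\|\le C\delta h\sqrt{k'}.$$
For $\delta$ small in terms of $\tau$, these two bounds imply that $Ey'$ also has property (∗).

*Decoding.* Round each entry of $\mathcal By'=g+Ey'$ to the nearest element of $\{0,\pm h\}$, and call the result $z$. It differs from $x$ in at most $s/100$ positions on the support and $k/100$ positions off it.

If $k=s$, return $z$. Its squared error is at most $4/100+1/100<1/16$.

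If $k>s$, then $z$ has at most $2k\le T/2$ nonzero entries. For each such entry $j$, call the operator on $\mathbf e_j$, and round $\langle\tilde A_j,y\rangle$ to $\{0,\pm h\}$. Set the other entries to zero.

The estimate for exact correlations also applies with $(d,k)$ replaced by $(m,s)$. So, with probability at least $0.99$, this second rounding makes at most $s/200$ errors on the support and $s/200$ errors off it. The first stage omitted at most $s/100$ support indices. The squared error is therefore at most $4/200+1/200+1/100<1/16$.

In both cases the network succeeds with probability at least $0.96$. The single application of $\mathcal B$ uses at most $C\sigma^{-6}(n/s)\log^6n$ calls, which is at most $T/2$ when the constant in the lower limit on $T$ is large. The number of stored signs is at most
$$C\sigma^2dn\le C\sigma^2ns\log\frac n{s+T}.\qquad∎$$

## Appendix E: Limitations and Future Work

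The results concern Gaussian operators and Gaussian mismatch. The lower bound needs measurement noise, and it becomes empty at $\tau=0$. It also needs the adjoint to be unavailable, since ordinary thresholding algorithms store nothing when both directions of the operator can be called.

The lower bound holds for small $T$ as well, but the matching construction uses about $\sigma^{-6}n/s$ calls. We have not determined the optimal storage below that budget, or the optimal constants in Theorem 3.

Finally, the construction is not designed for speed, and we report no experiments. Its frozen Haar matrices are dense, and their storage is not counted. The lower bound grants the same resource to every competing network. Replacing these matrices by fast transforms generated from a short seed would be the first step toward an implementation.
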